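# Value Decomposition in Ride-Hailing Is Almost Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride-hailing platforms approximate the value of a fleet by a sum of per-driver values. Chen and Peng (2025) bound the error of such approximations by Markov entanglement. For index policies with $N$ agents they obtain an error of $O(\sqrt N)$, assuming a global attractor and non-degeneracy, and they conjecture that ride-hailing dispatch is also weakly entangled. An error of $O(\sqrt N)$, however, is already achieved by a constant.

We prove their conjecture for almost every demand distribution, and for every demand distribution when drivers turn over. We then show that value decomposition is far more accurate than entanglement indicates. When new drivers can enter in every zone, the value function of every maximum-weight dispatch policy is additive up to a total error of $e^{-\Omega(N)}$, except at finitely many ratios of supply to demand. Averaged over fleet sizes, the total error is $O(1)$, and this order is optimal. Neither a global attractor nor non-degeneracy is assumed. Joint temporal-difference (TD) learning attains this accuracy, whereas local TD learning typically has error $\Theta(\sqrt N)$. Finally, we show that the conjecture fails once pickup delays are allowed.

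## 1. Introduction

A ride-hailing platform cannot store a value function for its whole fleet. The dispatch systems of DiDi (Qin et al. 2020) and Lyft (Azagirre et al. 2024) instead use the approximation
$$V(s_1,\ldots,s_N)\approx\sum_{i=1}^N v(s_i)$$
and match drivers to orders so as to maximize the resulting score. Since the drivers compete for the same orders, it is not clear why this approximation should be good.

Chen and Peng (2025) proposed an explanation. They introduced *Markov entanglement*, which measures how far an agent is from evolving autonomously. They showed that the decomposition error is at most a constant times the sum of the agents' entanglements. For index policies in restless bandits, this gives an error of $O(\sqrt N)$. Two questions remain.

The first concerns ride-hailing itself. The bound for index policies assumes that the mean-field dynamics have a non-degenerate global attractor, a property that can fail (Weber and Weiss 1990). For dispatch, Chen and Peng observe entanglement of order $N^{-1/2}$ in a simulator. They conjecture (Section 7.2.2) that the system converges to a mean-field limit and is asymptotically separable.

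The second concerns the scale $\sqrt N$. When the empirical distribution of the agents concentrates, the value function itself fluctuates by only $O(\sqrt N)$. A constant then meets the same guarantee, although it says nothing about where drivers should go. Does an additive function capture the *variation* of $V$?

### 1.1 This Paper

We answer both questions for markets with finitely many states and order types and i.i.d. demand. The policy maximizes the total weight of the matching. The weights are arbitrary, so we cover minimum-distance dispatch and greedy dispatch with any fixed table of driver values. As in the simulator of Chen and Peng, the next state of a matched driver depends on the order served and not on where the driver started.

**Dispatch Is Asymptotically Separable.** In the simulator's model, the mean-field dynamics have a global attractor for almost every destination distribution, and the entanglement is $O(N^{-1/2})$. If drivers are replaced at rate $\varepsilon>0$ and there are $d$ local states, the entanglement is at most $3d^{3/2}/(\varepsilon\sqrt N)$ for all demand distributions and all weights (Theorems 1 and 2).

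**The Decomposition Is Almost Exact.** Our main result is Theorem 3.

> **Main result (informal).** Suppose drivers turn over and new drivers can enter in every zone. For every dispatch policy and every reward, the error of the best additive approximation to $V$ is $e^{-\Omega(N)}$, except at finitely many critical ratios of supply to demand. Its average over the fleet sizes in $[N_0,2N_0)$ is bounded independently of $N_0$.

These are errors for the whole fleet, not per driver. The bound on the average is explicit, and it is polynomial in the size of the market when the weights are randomly perturbed. The same method improves the $O(\sqrt N)$ error for index policies to $e^{-\Omega(N)}$ under the assumptions of Chen and Peng.

**Two Limits.** The accurate decomposition is not the one that local TD learning finds. Local TD measures what a driver earns, while the correct coefficient measures what the driver adds. The difference typically causes an error of $\Theta(\sqrt N)$ (Theorem 4). Our assumption on matched drivers also cannot be dropped: with pickup delays, nearest-driver dispatch can stay entangled as $N\to\infty$ (Proposition 1).

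The proofs rest on a conservation law. One extra driver may change many assignments, but leaves exactly one extra driver in the next period. Perturbations therefore cannot grow, and local stability implies global stability. The equilibrium also increases with the fleet size, which forces it to cross each nonlinearity of the matching problem at most once and at positive speed.

### 1.2 Other Related Work

The conservation law comes from classical network sensitivity analysis. Spivey and Powell (2004) and Topaloglu and Powell (2007) use augmenting paths to compute marginal values of vehicles in finite-horizon fleet models. Our coefficients are the stationary version of those values. What is new here is the guarantee on their accuracy. That monotone, mass-preserving maps are nonexpansive in $\ell_1$ is due to Crandall and Tartar (1980).

Gast et al. (2023) showed that locally affine dynamics give exponentially small optimality gaps for the Whittle index, assuming a non-degenerate global attractor. We use their idea for value functions, and we prove its hypotheses for dispatch. Hong et al. (2023) avoid the attractor assumption by designing a new policy, whereas our policy is given. Our count of critical ratios is in the spirit of the smoothed analysis of Brunsch et al. (2015). An additional difficulty is that our supplies depend on the weights through the equilibrium.

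Braverman et al. (2019) prove fluid convergence for ride-hailing with static routing and matching within zones. Curry et al. (2019) study mixing times of specific dispatch rules. Castillo et al. (2017) and Fielbaum et al. (2026) study the inefficiencies of long pickups. Pezzetti et al. (2026) bound a fleet's cost-to-go by an optimal transport problem. None of these works bounds the additive decomposition error of a dispatch policy.

### 1.3 Notations

We write $|\cdot|$ for the $\ell_1$ norm, $e_a$ for a unit vector, and $y^+=\max(y,0)$. Configurations are row vectors, and vector inequalities are coordinatewise. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the $L^1$ and $L^2$ norms under the stationary distribution. The first is the $\mu$-norm of Chen and Peng and is at most the second. Positive constants $c,C$ do not depend on $N$.

## 2. Model

There are $N$ drivers, a set $\mathcal S$ of $d$ local states, a set $\mathcal J$ of $k$ order types, and a nonempty set $\mathcal E\subseteq\mathcal S\times\mathcal J$ of admissible pairs. A state is *available* if it belongs to an admissible pair and *busy* otherwise. Busy states can encode trip durations. Each period has four stages.

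1. A batch $z$ of $M\le N$ i.i.d. orders arrives, independently of the past. An order has type $j$ with probability $p_j>0$, and then has a destination state drawn from $G(j,\cdot)$.
2. The platform chooses a matching of maximum total weight, for fixed weights $(w_{sj})_{sj\in\mathcal E}$. Drivers in the same state, and orders of the same type, are permuted uniformly at random.
3. A driver in state $s$ who serves type $j$ earns $r(s,j)$ and moves to the order's destination. An idle driver earns $r(s,0)$ and moves independently according to $G(s,\cdot)$. All rewards are at most $r_{\max}$ in absolute value.
4. Each driver is independently replaced, with probability $\varepsilon\in[0,1]$, by a new driver whose state has law $\nu$.

For $a\in\mathcal S\cup\mathcal J$, put $P(a,\cdot)=(1-\varepsilon)G(a,\cdot)+\varepsilon\nu$. A type may specify the destination, so the weights may depend on it. The simulator of Chen and Peng corresponds to $\varepsilon=0$ and $M=0.1N$, with types equal to pickup zones and $w_{sj}$ equal to a large constant minus the pickup distance.

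Let $n_s$ count the drivers in state $s$, and let $b_j$ count the orders of type $j$. The matching solves
$$\max_{x\ge0}\sum_{sj\in\mathcal E}w_{sj}x_{sj}\quad\text{s.t.}\quad x_{s0}+\sum_jx_{sj}=n_s,\qquad x_{0j}+\sum_sx_{sj}=b_j. \tag{1}$$
This is a network flow problem on the *market graph*. Its vertices are $\mathcal S\cup\mathcal J\cup\{0\}$, and its arcs are $s\to j$ for $sj\in\mathcal E$, together with all arcs $s\to0$ and $0\to j$, which have weight zero. We assume that no cycle has zero signed weight. Fixed lexicographic tie-breaking is equivalent to a small perturbation of the weights with this property.

Problem (1) then has a unique solution $x(n,b)$ for all real $n,b\ge0$, and it is integral for integral data. Define the *outcome* $o(n,b)$ by $o_s=x_{s0}$ and $o_j=b_j-x_{0j}$. It counts idle drivers and served orders, so $|o(n,b)|=|n|$. Given $(n,b)$, the next configuration $n'$ is a sum of $N$ independent unit vectors, of which $o_a(n,b)$ have law $P(a,\cdot)$.

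Let $\mu$ be any stationary distribution of the configuration, and let $\lambda=Mp$. Unless stated otherwise, asymptotic statements take $N\to\infty$ with $\alpha=M/N$ fixed.

### 2.1 Decomposition Error and Entanglement

For $\gamma\in[0,1)$, the value function is $V(n)=\mathbb E[\sum_{t\ge0}\gamma^t\,r\cdot x(n_t,b_t)\mid n_0=n]$, where $r\cdot x=\sum_{s,a}r(s,a)x_{sa}$. Since $\sum_iv(s_i)=n\cdot v$, the best decomposition error is
$$\operatorname{err}_N=\min_{v\in\mathbb R^{\mathcal S}}\|V-n\cdot v\|_2 .$$
Constants are additive because $|n|=N$.

Upper bounds on $\operatorname{err}_N$ carry over to Q-values. Substituting an additive function for $V$ in $Q=\sum_ir(s_i,a_i)+\gamma\,\mathbb E[V(n')\mid \boldsymbol s,\boldsymbol a,z]$ gives a sum of functions of $(s_i,a_i,z)$, and conditional expectation does not increase the error.

Label the drivers uniformly at random. Let $\pi_i(\cdot\mid\boldsymbol s,z)$ be the law of driver $i$'s action, which is either a particular order or idling. Define
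$$E_N=\min_{\pi'}\ \mathbb E\,D_{\rm TV}\big(\pi_i(\cdot\mid\boldsymbol s,z),\,\pi'(\cdot\mid s_i,z)\big),$$
where $\pi'$ ranges over local policies and the expectation is stationary. This is the quantity that Chen and Peng estimate in their simulator. It bounds their measure of Markov entanglement from above (their Appendix J.1), and we call it the entanglement.

## 3. Conservation and Regularity

For a spanning tree $T$ of the market graph, let $x^T(n,b)$ be the unique solution of the equality constraints in (1) that is supported on $T$. Let $o^T$ be the corresponding outcome. Both are linear in $(n,b)$.

For an edge $e\in T$, let $A_e$ be the set of vertices that $e$ separates from $0$. Then
$$x^T_e(n,b)=\pm\big(n(A_e)-b(A_e)\big), \tag{2}$$
where $n(A)$ sums over the states in $A$, $b(A)$ sums over the types in $A$, and the sign depends only on $T$ and $e$.

Let $\operatorname{root}(a)$ be the last vertex before $0$ on the tree path from $a$ to $0$. Adding one driver or one order changes the flow by one unit along its path. Hence
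$$o^T(e_s,0)=e_{\operatorname{root}(s)},\qquad o^T(0,e_j)=e_j-e_{\operatorname{root}(j)}. \tag{3}$$
Such a path has at most $2d$ edges incident to $\mathcal S$, and at most $2d-1$ if it starts at a state.

**Lemma 1 (Conservation).** *There is a family of spanning trees, called optimal trees, whose cones $C_T=\{(n,b)\ge0:x^T(n,b)\ge0\}$ cover the nonnegative orthant and satisfy $x=x^T$ on $C_T$. Moreover:*

1. *$o(n,b)$ is nondecreasing in $n$;*
2. *$|o(n,b)-o(\tilde n,\tilde b)|\le|n-\tilde n|+2|b-\tilde b|$;*
3. *$\sum_{s\in\mathcal S}\sum_a|x_{sa}(n,b)-x_{sa}(\tilde n,b)|\le(2d-1)|n-\tilde n|$.*

*Proof.* The bases of (1) are the spanning trees (Ahuja et al. 1993). Take the dual feasible ones. Dual feasibility does not depend on $(n,b)$, and (1) always has an optimal basis, which gives the first claim. Any segment in the orthant splits into finitely many pieces, each lying in one cone. Apply (3) and the bound on path lengths to each piece. ∎

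The mean-field map is $\Phi(n)=o(n,\lambda)P$. An *equilibrium* is a fixed point $n^*\ge0$ with $|n^*|=N$. One exists by Brouwer's theorem.

Fix an equilibrium and an optimal tree $T$ with $(n^*,\lambda)\in C_T$. Define
$$K(s,\cdot)=P(\operatorname{root}(s),\cdot),\qquad \rho(s)=r\cdot x^T(e_s,0),\qquad v=(I-\gamma K)^{-1}\rho. \tag{4}$$
The stochastic matrix $K$ follows the extra unit of supply, whose identity may change at every matching. We call $v$ the vector of *marginal values*. It satisfies $\max_s|v_s|\le2dr_{\max}/(1-\gamma)$.

The *support graph* of the equilibrium consists of the edges with positive flow in $x(n^*,\lambda)$, together with the edges $s0$ of the busy states. It is a subgraph of $T$.

**Definition 1 (Regularity).** The market is *regular* if it has an equilibrium whose support graph is connected and whose matrix $K$ has a single closed class, which is aperiodic.

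By homogeneity, regularity depends on $N$ and $M$ only through $\alpha$. It is a condition at a single point and makes no reference to global behavior.

Define the *margin*
$$\Delta=\min\{x^T_e(n^*,\lambda):\ e\in T,\ A_e\text{ contains an available state}\}.$$
Every other edge of $T$ cuts off a single type or a single busy state, so its flow is always nonnegative. By (2), for $n,b\ge0$,
$$|n-n^*|+|b-\lambda|\le\Delta\quad\Longrightarrow\quad(n,b)\in C_T. \tag{5}$$
In a regular market, $\Delta$ is a positive constant times $N$.

### 3.1 An Illustrative Example of Earnings and Marginal Values

Suppose that all orders start in zone 1 and pay a fare $f$. Zone 1 has too few drivers. The remaining orders are served from zone 2, which has a surplus, at a pickup cost $c$. Idling pays nothing.

A driver in zone 1 always earns the fare, while a driver in zone 2 may wait. Their earnings can therefore differ by an amount of order $f$. Yet an extra driver in zone 1 only releases a driver in zone 2. Both zones have root 2, and (4) gives $v_1-v_2=c$, whatever the fare.

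### 3.2 Almost Every Market Is Regular

Let $\nu_{\min}$ be the minimum of $\nu_s$ over the available states.

**Theorem 1.**

**(a)** *Suppose $\varepsilon\nu_{\min}>0$. There is a set $\mathcal C\subset(0,\infty)$ of $L\le2^{d+k}$ critical ratios such that the market is regular whenever $N/M\notin\mathcal C$. For all $N$ and $M$,*
$$\Delta\ge\varepsilon\nu_{\min}\delta_N,\qquad\text{where}\quad\delta_N=\min_{\tau\in\mathcal C\cup\{0\}}|N-\tau M|. \tag{6}$$
*If the weights are independent, with densities at most $\kappa$ supported on $[-1,1]$, then $\mathbb EL\le d+\kappa|\mathcal E|$.*

**(b)** *Suppose $\varepsilon=0$ and the idle kernel $(G(s,\cdot))_{s\in\mathcal S}$ is irreducible with positive diagonal. Fix the weights, $p$, and $\alpha<1$. The market is regular for Lebesgue-almost every choice of the destination laws $(G(j,\cdot))_{j\in\mathcal J}$.*

### 3.3 Proof Sketch of Theorem 1

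By (2), the matching changes its linear form only where $n(A)=\lambda(A)$ for some set $A$. With turnover, Lemma 1 implies that the equilibrium mass of each available state increases strictly with the fleet size. Each such equation therefore holds for at most one fleet size.

Without turnover, we solve the equilibrium equation for one destination law. The derivative of the resulting map is proportional to $I-K$, so Sard's theorem excludes multiple closed classes. The full proof is in Appendix A.

## 4. Dispatch Policies Are Asymptotically Separable

**Theorem 2.**

**(a)** *In a regular market the equilibrium is unique, and $\Phi^t(n)\to n^*$ geometrically and uniformly in $n$. Moreover, $\mathbb E_\mu|n-n^*|=O(\sqrt N)$ and $E_N=O(N^{-1/2})$.*

**(b)** *In every market with $\varepsilon>0$, for all $N\ge M$,*
$$E_N\le\frac{3d^{3/2}}{\varepsilon\sqrt N}.$$

Theorems 1(b) and 2(a) prove the conjecture of Chen and Peng on every connected map of zones, for almost every destination distribution. We make no claim about the exceptional distributions when $\varepsilon=0$. Part (b) has no exceptions, and its bound does not depend on the number of order types.

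### 4.1 Proof of Theorem 2

The following lemma is proved in Appendix B. Put $m=d+2k$ and $Z_t=|n_t-n^*|+|b_t-\lambda|$.

**Lemma 2.** *Suppose the market is regular or $\varepsilon>0$. Then $\Phi^t(n)\to n^*$ geometrically and uniformly in $n$. There are $H\ge1$ and numbers $a_t\le1$ tending to zero, all independent of $N$, such that from any initial distribution*
$$Z_t\le a_t|n_0-n^*|+U_t,\qquad \Pr(U_t>y)\le e^{m-y^2/\sigma^2}\quad(y\ge0), \tag{7}$$
*where $\sigma=H\sqrt{12N}$. Under $\mu$, the tail bound holds for $Z_t$ itself. If $\varepsilon>0$, one may take $H=1/\varepsilon$.*

We first show that, for any fixed $\bar n\ge0$,
$$E_N\le\frac dN\,\mathbb E_\mu|n-\bar n|. \tag{8}$$
Let $\pi'$ choose $a\in\mathcal J\cup\{0\}$ with probability $x_{sa}(\bar n,b)/\bar n_s$, and then choose a uniform order of that type if $a\ne0$. If $\bar n_s=0$, let it idle. The dispatch policy has the same form, with $n$ in place of $\bar n$. By Lemma 1,
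$$2\sum_iD_{\rm TV}(\pi_i,\pi')=\sum_{s,a}\big|x_{sa}(n,b)-n_s\pi'(a\mid s,z)\big|\le(2d-1)|n-\bar n|+|n-\bar n| .$$
This proves (8). Part (a) follows from Lemma 2 with $\bar n=n^*$.

For (b), let $\bar\Phi(n)=\mathbb E_b[o(n,b)]P$. Multiplication by $P$ contracts vectors of sum zero by the factor $1-\varepsilon$. Hence $\bar\Phi$ is a $(1-\varepsilon)$-contraction on $\{n\ge0:|n|=N\}$. Let $\bar n$ be its fixed point.

Changing one order changes $o(n,b)P$ by at most 4 in $\ell_1$, and hence in $\ell_2$. The Efron–Stein inequality gives $\sum_s\operatorname{Var}_b((o(n,b)P)_s)\le8M$. The independent moves of the drivers add at most $N$, so $\sum_s\operatorname{Var}(n'_s\mid n)\le9N$. By Cauchy–Schwarz and stationarity,
$$\mathbb E_\mu|n-\bar n|\le(1-\varepsilon)\,\mathbb E_\mu|n-\bar n|+3\sqrt{dN}.$$
Substituting into (8) completes the proof. ∎

## 5. Almost Exact Value Decomposition

Entanglement of order $N^{-1/2}$ suggests a decomposition error of order $\sqrt N$. The marginal values do much better.

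**Theorem 3.** *Let $v$ be given by (4). There is a scalar $c_N$ such that $\widehat V(n)=c_N+n\cdot v$ has the following properties.*

**(a)** *In a regular market,*
$$\operatorname{err}_N\le\|V-\widehat V\|_2\le Ce^{-cN},\qquad \max_{|n-n^*|\le cN}|V(n)-\widehat V(n)|\le Ce^{-cN}.$$

**(b)** *In every market with $\varepsilon\nu_{\min}>0$, for all $N\ge M$,*
$$\|V-\widehat V\|_2\le\frac{56\,d\,r_{\max}\sqrt{mN}}{\varepsilon(1-\gamma)^2}\exp\left(-\frac12\left[\left(\frac{\varepsilon^2\nu_{\min}\delta_N}{\sqrt{12N}}-\sqrt m\right)^{+}\right]^2\right). \tag{9}$$
*Consequently, for every fixed batch size $M$ and every integer $N_0\ge M$,*
$$\frac1{N_0}\sum_{N=N_0}^{2N_0-1}\operatorname{err}_N\le\frac{2000\,d\,m\,(L+1)\,r_{\max}}{\varepsilon^3\,\nu_{\min}\,(1-\gamma)^2}. \tag{10}$$

The right side of (10) depends on neither $M$ nor $N_0$. By (9), substantial non-additivity is confined to windows of width $O(\sqrt N)$ around the critical fleet sizes.

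The uniform bound in (a) controls the comparisons that a dispatcher makes. Within a ball of radius proportional to $N$, moving a driver from $s$ to $s'$ changes $V$ by $v_{s'}-v_s$, up to an exponentially small error.

**The order in (10) is optimal.** Take one available state, one busy state, $\varepsilon=1$ and $\nu=(1/2,1/2)$. Let there be one order type, with weight and reward 1, and let idling pay nothing. Then $V(n)=\min(n_1,M)+\text{constant}$, with $n_1\sim\operatorname{Bin}(N,1/2)$. By the central limit theorem, $\operatorname{err}_N\ge c\sqrt M$ whenever $|N-2M|\le\sqrt M$ and $M$ is large. For $N_0=2M$, the average in (10) is therefore bounded below by a positive constant.

**Joint learning attains this accuracy.** Consider TD(0) applied to the total reward with features $n$. This is the policy evaluation form of value decomposition networks (Sunehag et al. 2018), with shared parameters. By Tsitsiklis and Van Roy (1997), the $L^2(\mu)$ error of its fixed point is at most $(1-\gamma)^{-1}$ times the best error in the feature space. Here that bound is $\operatorname{err}_N/(1-\gamma)$.

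### 5.1 Proof of Theorem 3

**Step 1: The Bellman residual.** Put
$$f(n,b)=r\cdot x(n,b)+\gamma\,o(n,b)Pv,$$
and let $f^T$ be the linear function obtained by using $x^T$ and $o^T$ instead. By (3) and (4), the coefficient of $n_s$ in $f^T$ is $\rho(s)+\gamma(Kv)(s)=v_s$. Thus $f^T(n,b)=n\cdot v+b\cdot\xi$ for some vector $\xi$.

Set $c_N=\lambda\cdot\xi/(1-\gamma)$. Then
$$\mathbb E[r\cdot x+\gamma\widehat V(n')\mid n]-\widehat V(n)=\mathbb E_b[(f-f^T)(n,b)].$$
On each cone, the coefficients of $f$ have absolute value at most
$$2dr_{\max}+2\gamma\max_s|v_s|\le\frac{4dr_{\max}}{1-\gamma}.$$
So $f-f^T$ is Lipschitz in $\ell_1$ with constant $\Lambda=8dr_{\max}/(1-\gamma)$. By (5), it vanishes within distance $\Delta$ of $(n^*,\lambda)$. Summing the residuals along a trajectory gives
$$|V(n_0)-\widehat V(n_0)|\le\Lambda\sum_{t\ge0}\gamma^t\,\mathbb E[(Z_t-\Delta)^+\mid n_0]. \tag{11}$$

**Step 2: The tail.** Let $U\ge0$ satisfy the tail bound in (7). It is stochastically dominated by $\sigma(\sqrt m+W)$, where $\Pr(W>y)=e^{-y^2}$ for $y\ge0$. For $a\ge0$,
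$$\mathbb E[((W-a)^+)^2]=\int_0^\infty2y\,e^{-(a+y)^2}dy\le e^{-a^2}.$$
For $-\sqrt m\le a<0$, the $L^2$ norm of $(W-a)^+$ is at most $1+\sqrt m$. Hence, for every $y\ge0$,
$$\big(\mathbb E[((U-y)^+)^2]\big)^{1/2}\le2\sigma\sqrt m\,\exp\Big(-\tfrac12\big[(y/\sigma-\sqrt m)^+\big]^2\Big). \tag{12}$$

Under $\mu$, inequality (11) gives $\|V-\widehat V\|_2\le\Lambda(1-\gamma)^{-1}\|(Z_0-\Delta)^+\|_2$. In a regular market, $\Delta$ is proportional to $N$ and $\sigma$ to $\sqrt N$. So (12) proves the first bound in (a).

If $|n_0-n^*|\le\Delta/2$, then $(Z_t-\Delta)^+\le(U_t-\Delta/2)^+$. Together with (11) and (12), this proves the second bound in (a).

Taking $\sigma=\sqrt{12N}/\varepsilon$ and using (6) gives (9), since $16\sqrt{12}<56$.

**Step 3: Averaging.** Let $h=\sqrt{24N_0}/(\varepsilon^2\nu_{\min})\ge1$. For $N<2N_0$, the exponential factor in (9) is at most
$$\sum_{\tau\in\mathcal C\cup\{0\}}\psi(N-\tau M),\qquad \psi(y)=\exp\Big(-\tfrac12\big[(|y|/h-\sqrt m)^+\big]^2\Big).$$
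The function $\psi$ is unimodal. Its sum over any translate of $\mathbb Z$ is therefore at most its maximum plus its integral, which is
$$1+(2\sqrt m+\sqrt{2\pi})h\le5\sqrt m\,h,$$
because $m\ge3$. The prefactor in (9) is at most $80\,dr_{\max}\sqrt{mN_0}/(\varepsilon(1-\gamma)^2)$. Multiplying these bounds and dividing by $N_0$ proves (10). ∎

### 5.2 Application to Index Policies

**Corollary 1.** *Consider a restless bandit with a fixed activation fraction. Suppose an index policy satisfies the non-degeneracy and uniform global attractor assumptions of Chen and Peng (2025, Theorem 7). Then $\operatorname{err}_N\le Ce^{-cN}$.*

*Proof.* We use the following facts from their Appendix I, which builds on Gast et al. (2023). There is a neighborhood of the mean-field fixed point on which the partially activated state does not change. The stationary probability that $n/N$ lies outside it is at most $Ce^{-cN}$. Inside it, $\mathbb E[n'\mid n]=nK+N\beta$ for a vector $\beta$ and a matrix $K$ of spectral radius less than one.

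The expected reward in this neighborhood is also affine, say $n\cdot\rho+N\rho_0$. Set $v=(I-\gamma K)^{-1}\rho$ and
$$\widehat V(n)=n\cdot v+\frac{N(\rho_0+\gamma\,\beta\cdot v)}{1-\gamma}.$$
The Bellman residual of $\widehat V$ is zero inside the neighborhood and $O(N)$ outside it. Its $L^2(\mu)$ norm is thus exponentially small, and $\|V-\widehat V\|_2$ is at most $(1-\gamma)^{-1}$ times that norm. ∎

## 6. Limits of Value Decomposition

### 6.1 Local TD Learning

Local TD learning treats one driver's trajectory as a Markov chain. Its fixed point $u_N$ is the value function of a single driver who takes action $a$ in state $s$ with probability
$$\bar\pi(a\mid s)=\mathbb E[x_{sa}(n,b)]\,/\,\mathbb E[n_s].$$
Let $u^*$ be the value function for the probabilities $x_{sa}(n^*,\lambda)/n^*_s$. In both definitions, states of mass zero idle. Put
$$\omega^2=\sum_{a\in\mathcal S\cup\mathcal J}\frac{o_a(n^*,\lambda)}N\operatorname{Var}_{P(a,\cdot)}(v-u^*).$$

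**Theorem 4.** *In a regular market,*
$$\big(\omega\sqrt{2/\pi}-o(1)\big)\sqrt N\ \le\ \|V-n\cdot u_N\|_1\ \le\ \frac{4r_{\max}NE_N}{(1-\gamma)^2}.$$
*In particular, if $\omega>0$, then local TD has error $\Theta(\sqrt N)$ and $E_N=\Theta(N^{-1/2})$.*

The upper bound is a version of the inequality of Chen and Peng for state values. Both bounds are proved in Appendix C. By Lemma 2 and Theorem 3, the constant $c_N+n^*\cdot v$ has error $O(\sqrt N)$. So when $\omega>0$, local TD does not improve on the order achieved by a constant.

The case $\omega>0$ is typical. Suppose that some type $j$ is fully served at equilibrium, that the states do not all serve it at the same rate, and that $P(j,\cdot)$ has full support. Then $\omega=0$ only if $v-u^*$ is constant, which is a linear condition on $r$.

This condition fails when $r$ is the indicator of serving $j$. In that case $v=0$, because the edge $0j$ is not in $T$. On the other hand, $u^*$ is not constant, because the expected one-period earnings differ across states. Hence $\omega>0$ for all rewards outside a proper linear subspace.

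### 6.2 Pickup Delays

We now let the next state of a matched driver depend on where the driver started. Consider a center $\mathsf C$, outskirts $\mathsf O$, and busy states that advance as $\mathsf B_2\to\mathsf B_1\to\mathsf C$. There are $M$ identical orders per period and $N=3M$ drivers.

Orders are served from $\mathsf C$ first and then from $\mathsf O$. A driver matched in $\mathsf C$ moves to $\mathsf B_1$. A driver matched in $\mathsf O$ needs one more period for the pickup and moves to $\mathsf B_2$. Idle drivers in either zone move to $\mathsf O$. Turnover is $\varepsilon=0.1$, and new drivers start in $\mathsf O$.

**Proposition 1.** *In this market, $\liminf_{N\to\infty}E_N>0$.*

Without the extra pickup period, Theorem 2(b) would give $E_N=O(N^{-1/2})$. With it, the supply in the center alternates between high and low values. The proof is in Appendix D.

## 7. Conclusion

Maximum-weight dispatch conserves perturbations of the supply. We used this fact to prove that dispatch is asymptotically separable. We also showed that its value function is additive up to exponentially small error away from critical fleet sizes. In these markets, Markov entanglement typically gives the correct order of the error of local learning. That error comes from the difference between earnings and marginal values, and joint learning removes it. It remains open to determine which markets with pickup delays stay separable, and what happens when the number of zones is comparable to the number of drivers.

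## Appendix A. Proof of Theorem 1

### A.1 Markets with Turnover

By homogeneity, take $\lambda=p$ and a real fleet size $\tau>0$, which represents $N/M$.

**Step 1: The equilibrium increases.** By Lemma 1, the map
$$F_\tau(n)=(1-\varepsilon)\,o(n,p)G+\varepsilon\tau\nu$$
is a monotone contraction of the nonnegative orthant. Its fixed point has mass $\tau$ and is the unique equilibrium $n^*(\tau)$. For $\tau'>\tau$, the iterates of $F_{\tau'}$ started at $n^*(\tau)$ increase. Therefore
$$n^*(\tau')\ge n^*(\tau)+\varepsilon(\tau'-\tau)\nu. \tag{13}$$
In particular, $|n^*(\tau')-n^*(\tau)|=\tau'-\tau$, so $n^*$ is continuous.

**Step 2: Critical ratios and the margin.** Call $\tau$ critical if the support graph is disconnected. A component $A$ that avoids $0$ satisfies $n^*(\tau)(A)=p(A)$. It contains no busy state, and since $p>0$, it must contain an available state. By (13), each such $A$ satisfies this equation for at most one $\tau$. Hence $L\le2^{d+k}$.

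Every row of $K$ dominates $\varepsilon\nu$, so $K$ has a single closed class, which is aperiodic. The market is therefore regular at every noncritical $\tau$.

Let $\tau_1<\tau_2$ be consecutive points of $\mathcal C\cup\{0,\infty\}$. On $(\tau_1,\tau_2)$ the support graph is a spanning tree. It is locally constant, because positive flows stay positive nearby and support graphs are forests. Hence it is constant on the interval.

Consider an edge in the definition of $\Delta$. Its flow is positive on the interval. By (2) and (13), the flow is monotone in $\tau$ and changes at speed at least $\varepsilon\nu_{\min}$. It is therefore at least $\varepsilon\nu_{\min}\min(\tau-\tau_1,\tau_2-\tau)$. Scaling by $M$ gives (6). At a critical ratio, (6) is trivial.

**Step 3: Random weights.** Almost surely no cycle has zero signed weight. At each critical $\tau$, some edge *enters*: its flow is zero at $\tau$ and positive immediately to the right. By Lemma 1 and (13), the flow on an edge $s0$ is nondecreasing, and the flow on an edge $0j$ is nonincreasing. These edges account for at most $d$ entrances. It remains to show that each $e=sj\in\mathcal E$ enters at most $\kappa$ times in expectation.

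Condition on the other weights, and consider the *reduced market* in which $e$ is deleted. Its equilibrium $\tilde n(\tau)$ does not depend on $w_e$. By Steps 1 and 2, it is nondecreasing and has finitely many critical ratios.

The dual of the reduced matching problem minimizes
$$\sum_{s'}\tilde n_{s'}(\tau)y_{s'}+\sum_{j'}p_{j'}y_{j'}$$
over $y\ge0$ with $y_{s'}+y_{j'}\ge w_{s'j'}$ on the remaining pairs. We fix $y=0$ at busy states. Every other coordinate has a positive cost, so optimal solutions have entries in $[0,1]$. By complementary slackness, the optimal solution is unique and constant between critical ratios of the reduced market.

We use the standard monotonicity of assignment prices (Demange and Gale 1985). Let $y,y'$ be optimal at $\tau<\tau'$. Let $\hat y$ be their maximum on $\mathcal S$ and their minimum on $\mathcal J$. Let $\check y$ be their minimum on $\mathcal S$ and their maximum on $\mathcal J$. Both vectors are feasible.

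Since $\tilde n(\tau)\le\tilde n(\tau')$, the cost of $\hat y$ at $\tau$ plus the cost of $\check y$ at $\tau'$ is at most the sum of the two optimal costs. So both are optimal. If either ratio is noncritical, uniqueness gives $y'\le y$ on $\mathcal S$ and $y'\ge y$ on $\mathcal J$. Inserting a noncritical ratio between the two extends this to all $\tau<\tau'$.

Let $\varphi(\tau)$ be the maximum of $y_s+y_j$ over optimal solutions at $\tau$. This is a step function that does not depend on $w_e$. Its downward jumps sum to at most 1, because only $y_s$ can decrease.

We claim that $e$ has zero flow at the original equilibrium if and only if $w_e\le\varphi(\tau)$.

- If the flow is zero, the original equilibrium is also the reduced one. An optimal dual of the original problem is then optimal for the reduced problem, and it satisfies $y_s+y_j\ge w_e$.
- If some optimal reduced dual satisfies $y_s+y_j\ge w_e$, it certifies that the reduced flow is optimal for the original problem. Then $\tilde n(\tau)$ is the original equilibrium, and $e$ has zero flow.

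An entrance at $\tau$ therefore requires $w_e\in(\varphi(\tau+),\varphi(\tau)]$. These intervals have total length at most 1, so the expected number of entrances is at most $\kappa$. ∎

### A.2 Markets without Turnover

Normalize $N=1$ and $\lambda=\alpha p$. Here $P=G$.

Fix a type $j$, an optimal tree $T$, and all rows of $G$ other than $G(j,\cdot)$. On the relatively open subset of the hyperplane $\{\sum_sn_s=1\}$ where $o^T_j(n,\lambda)>0$, define
$$\Psi(n)=\frac{n-\sum_{a\ne j}o^T_a(n,\lambda)\,G(a,\cdot)}{o^T_j(n,\lambda)}.$$
This is a smooth map into the same hyperplane. Call $G(j,\cdot)$ *bad* in either of the following cases:

- it is a critical value of $\Psi$;
- it equals $\Psi(n)$ for some $n$ with $n(A)=\lambda(A)$, where $A\subseteq\mathcal S\cup\mathcal J$ contains some but not all states.

The critical values form a null set by Sard's theorem. The second set is a finite union of smooth images of lower-dimensional sets, so it is also null. By Fubini's theorem, almost every choice of destination laws is strictly positive and is not bad for any pair $(j,T)$.

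Fix such a choice, an equilibrium $n^*$, and an optimal tree $T$ at $(n^*,\lambda)$. If no order is served, then $n^*$ is stationary for the idle kernel and hence positive. The support graph is then the star centered at $0$, and $K$ is the idle kernel. So the market is regular.

Otherwise $o_j(n^*,\lambda)>0$ for some $j$, and the equilibrium equation reads $G(j,\cdot)=\Psi(n^*)$. We check the three requirements of regularity.

*The support graph is connected.* A component $A$ that avoids $0$ would satisfy $n^*(A)=\lambda(A)$. It would contain a state because $\lambda>0$. It could not contain all states because $\lambda(A)\le\alpha<1$. Thus $G(j,\cdot)$ would be bad.

*There is one closed class.* Differentiate at $n^*$ in a direction $\delta$ of sum zero. By (3),
$$o_j(n^*,\lambda)\,D\Psi(n^*)[\delta]=\delta-\delta K.$$
This derivative is nonsingular, so $K$ cannot have two distinct stationary distributions.

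*That class is aperiodic.* Take $s$ in the class. If $\operatorname{root}(s)$ is a type, the row $K(s,\cdot)$ is positive, so $K(s,s)>0$. If $\operatorname{root}(s)$ is a state $s'$, then $\operatorname{root}(s')=s'$. Hence $K(s,s')=K(s',s')=G(s',s')>0$. In both cases the class contains a self-loop. ∎

## Appendix B. Proof of Lemma 2

**Step 1: Local stability is global.** By Lemma 1, $\Phi$ is nonexpansive. Suppose first that the market is regular. Choose $t_0$ such that $|\delta K^{t_0}|\le|\delta|/2$ for all $\delta$ of sum zero. Let $\eta=\min(1,\Delta/(2N))$, which does not depend on $N$.

For any $n\ge0$ of mass $N$, the point $y=n^*+\eta(n-n^*)$ is within distance $\Delta$ of $n^*$. So are all its iterates under $\Phi$. By (3) and (5), $\Phi^t(y)-n^*=(y-n^*)K^t$. Hence
$$|\Phi^{t_0}(n)-n^*|\le|n-y|+\tfrac12|y-n^*|=\beta\,|n-n^*|,\qquad\beta=1-\eta/2.$$
If instead $\varepsilon>0$, then $\Phi$ itself contracts by the factor $1-\varepsilon$. This proves the first claim in both cases.

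**Step 2: The noise in one period.** Let $\zeta_t=|n_{t+1}-\Phi(n_t)|$. By Lemma 1,
$$\zeta_t\le|n_{t+1}-o(n_t,b_t)P|+2|b_t-\lambda|.$$
Write each $\ell_1$ norm as a maximum over sign vectors. Apply Hoeffding's lemma first to the moves of the drivers, conditionally on $(n_t,b_t)$, and then to the orders. For $u\ge0$, this gives
$$\mathbb Ee^{u\zeta_t}\le2^de^{u^2N/2}\cdot2^ke^{2u^2M}\le2^{d+k}e^{5u^2N/2}.$$

**Step 3: Accumulating the noise.** Nonexpansiveness gives $|n_{t+l}-\Phi^l(n_t)|\le\zeta_t+\cdots+\zeta_{t+l-1}$. Together with Step 1, this yields
$$|n_t-n^*|\le a_t|n_0-n^*|+\sum_{i<t}c_{ti}\zeta_i,$$
where the coefficients $c_{ti}\ge0$ are deterministic and $\sum_ic_{ti}\le H$. In the regular case, take $a_t=\beta^{\lfloor t/t_0\rfloor}$ and $H=2t_0/(1-\beta)$. With turnover, take $a_t=(1-\varepsilon)^t$ and $H=1/\varepsilon$.

Put $U_t=\sum_{i<t}c_{ti}\zeta_i+|b_t-\lambda|$. Jensen's inequality and the independence of $b_t$ from the past give
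$$\mathbb Ee^{uU_t}\le2^{d+k}e^{5u^2H^2N/2}\cdot2^ke^{u^2M/2}\le e^{m+3u^2H^2N}.$$
Markov's inequality with $u=y/(6H^2N)$ proves (7).

Under $\mu$, the law of $Z_t$ does not depend on $t$, and $a_t|n_0-n^*|\le2Na_t\to0$. The stationary tail bound follows by letting $t\to\infty$. ∎

## Appendix C. Proof of Theorem 4

**Upper bound.** Let $q(s,0)=r(s,0)+\gamma P(s,\cdot)u_N$ and $q(s,j)=r(s,j)+\gamma P(j,\cdot)u_N$. These numbers are at most $r_{\max}/(1-\gamma)$ in absolute value. The Bellman residual of $n\cdot u_N$ is
$$\sum_{s,a}\big(\mathbb E_b\,x_{sa}(n,b)-n_s\bar\pi(a\mid s)\big)\,q(s,a).$$
Let $\pi'$ attain $E_N$. Let $\pi''(a\mid s)$ be its probability of choosing type $a$, or of idling when $a=0$, averaged over the batch. The batch is independent of $n$, so Jensen's inequality gives
$$\mathbb E_\mu\sum_{s,a}\big|\mathbb E_b\,x_{sa}-n_s\pi''(a\mid s)\big|\le2NE_N.$$
Moving $\mathbb E_\mu$ inside the absolute values also gives
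$$\sum_{s,a}\mathbb E[n_s]\,|\bar\pi(a\mid s)-\pi''(a\mid s)|\le2NE_N.$$
The residual therefore has $L^1(\mu)$ norm at most $4NE_Nr_{\max}/(1-\gamma)$. Summing the discounted residuals proves the upper bound.

**Lower bound.** Assume $\omega>0$, since otherwise there is nothing to prove. Regularity implies that $n^*_s/N>0$ for every available state. Since $x$ is Lipschitz, Lemma 2 gives $u_N\to u^*$. By Theorem 3(a) and stationarity,
$$\|V-n\cdot u_N\|_1\ge\mathbb E\,|c_N+n'\cdot(v-u_N)|-Ce^{-cN}.$$
Given $(n,b)$, the variable $n'\cdot(v-u_N)$ is a sum of $N$ independent, uniformly bounded terms. Its conditional variance divided by $N$ tends to $\omega^2$ in probability.

Center this sum, divide it by $\sqrt N$, and call the result $X$. By the Berry–Esseen theorem, on an event of probability tending to one, the conditional distribution function of $X$ is uniformly within $o(1)$ of that of $Y\sim\mathcal N(0,\omega^2)$. On this event, for every shift $a$ and every fixed $R$,
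$$\mathbb E\big[|X-a|\,\big|\,n,b\big]\ge\int_0^R\Pr(|Y-a|>y)\,dy-o(1)\ge\int_0^R\Pr(|Y|>y)\,dy-o(1).$$
The error term is uniform in $a$. Let $N\to\infty$ and then $R\to\infty$. Since $\mathbb E|Y|=\omega\sqrt{2/\pi}$, the lower bound follows. The last assertion of the theorem follows from Theorem 2(a). ∎

## Appendix D. Proof of Proposition 1

We work in stationarity. At most $2M$ drivers are busy, so every order is served. Put $\theta=0.9$, $h_t=n_{\mathsf C}(t)/M$, and $g_t=\min(h_t,1)$. In period $t$, exactly $Mg_t$ drivers are matched in $\mathsf C$ and $M(1-g_t)$ in $\mathsf O$.

The history of $h$ up to time $t$ reveals nothing about turnover on the trips that end at time $t+1$. Given this history, $Mh_{t+1}$ is therefore a sum of independent binomials:
$$Mh_{t+1}\sim\operatorname{Bin}(Mg_{t-1},\theta^2)+\operatorname{Bin}(M(1-g_{t-2}),\theta^3). \tag{14}$$
The corresponding deterministic recursion has the unique fixed point $h^*=\theta^3/(1-\theta^2+\theta^3)\in(0.79,0.8)$. Let $y_t=h_t-h^*$.

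**Step 1: Vanishing entanglement forces $y_t\to0$.** Suppose $E_N\to0$ along a subsequence. Let $\chi_N\in[0,1]$ be the probability that the optimal local policy serves an order from $\mathsf O$. Then
$$\mathbb E\,|1-g_t-\chi_N\,n_{\mathsf O}(t)/M|\le3E_N\to0.$$
By the law of large numbers, the following hold up to $o(1)$ in $L^1$:
$$\frac{n_{\mathsf B_2}(t)}M=\theta(1-g_{t-1}),\qquad\frac{n_{\mathsf B_1}(t)}M=\theta g_{t-1}+\theta^2(1-g_{t-2}),\qquad h_t=\theta^2g_{t-2}+\theta^3(1-g_{t-3}).$$
Summing these shows that $n_{\mathsf O}(t)/M=\text{constant}+\theta^3g_{t-3}+o(1)$. By stationarity,
$$\mathbb E|g_t-\mathbb Eg_t|\le\theta^3\,\mathbb E|g_t-\mathbb Eg_t|+o(1).$$
So $g_t$ is asymptotically deterministic. By (14), the same holds for $h_t$, and every limit is a fixed point of the recursion. Hence $y_t\to0$ in probability along the subsequence.

**Step 2: Oscillations grow and persist.** Let $A_t(\eta)$ be the event that $y_{t-2},y_{t-1},y_t$ alternate in sign and have absolute value at least $\eta$. Suppose $\eta\le0.2$, so that $\eta<1-h^*$. On $A_t(\eta)$, the conditional mean of $y_{t+1}$ is
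$$\theta^2(g_{t-1}-h^*)-\theta^3(g_{t-2}-h^*).$$
It has the sign of $y_{t-1}$ and absolute value at least $(\theta^2+\theta^3)\eta>1.5\eta$. By Hoeffding's inequality, $y_{t+1}$ has this sign and absolute value at least $1.2\eta$, except with probability at most $2e^{-0.09\eta^2M}$. This has two consequences.

- The probability of leaving $A_t(0.2)$ in one step is at most $2e^{-c_0M}$, where $c_0=0.0036$.
- For each fixed $\delta\in(0,0.2)$ there is $l=l(\delta)$ such that $A_t(\delta)$ leads to $A_{t+l}(0.2)$ with conditional probability at least $1/2$, for large $M$.

**Step 3: The fixed point has vanishing mass.** Let $B_t$ be the event that $|y_{t-2}|,|y_{t-1}|,|y_t|\le\delta$. Starting from $B_t$, require the next three values to lie in $[\delta,2\delta]$, $[-2\delta,-\delta]$, and $[\delta,2\delta]$. Each requirement is a deviation of at most $6\delta$ from the conditional mean.

For small $\delta$ and large $M$, Stirling's formula applied to (14) shows that each has conditional probability at least $e^{-C_0\delta^2M}$, with $C_0$ an absolute constant. Since $B_t$ and $A_t(0.2)$ are disjoint,
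$$\tfrac12e^{-3C_0\delta^2M}\Pr(B_t)\le\Pr\big(A_t(0.2)^c\cap A_{t+l+3}(0.2)\big).$$
By stationarity, the right side equals $\Pr(A_t(0.2)\cap A_{t+l+3}(0.2)^c)$. By Step 2, this is at most $2(l+3)e^{-c_0M}$.

Choosing $\delta$ with $3C_0\delta^2<c_0$ gives $\Pr(B_t)\to0$. This contradicts the conclusion of Step 1, so no subsequence has $E_N\to0$. ∎
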